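# THE TOTAL LEAST SQUARES PROBLEM IN $AX\approx B$. IN WHAT SENSE IS ITS SOLUTION LARGER THAN THE LEAST SQUARES SOLUTION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one right-hand side, a total least squares (TLS) solution is never shorter than the least squares (LS) solution. This paper determines what remains of this fact for incompatible problems $AX\approx B$, $X\in\mathbb R^{n\times d}$, $n,d\ge2$, that have a TLS solution. The inequality fails in every matrix norm. In unitarily invariant norms it holds up to a factor depending only on $\rho=\sigma_{n+1}^2([B|A])/\sigma_n^2(A)$, namely $2/\sqrt{4-\rho}$ for $\rho\le2$ and $\sqrt\rho$ for $\rho\ge2$. This factor is best possible for each $\rho$ and each such norm. With no factor, the inequality holds for the volume $\det(I+X^TX)^{1/2}$, and the only continuous functions for which it always holds are the nondecreasing functions of the volume.

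The TLS solution of least volume is unique and explicit, also in the set $\mathscr F_2$ where the classical TLS algorithm does not return a TLS solution. A sharp bound on its 2-norm is given. Its construction extends to problems without a TLS solution, and it never requires a larger correction than the classical algorithm.

**Key words.** total least squares (TLS), least squares, multiple right-hand sides, deregularization, unitarily invariant norms, minimum norm solutions.

**AMS subject classifications.** 15A45, 15A60, 65F20, 65F35.

## 1. Introduction

We consider an incompatible linear approximation problem

$$AX\approx B,\qquad A\in\mathbb R^{m\times n},\quad B\in\mathbb R^{m\times d},\quad A^TB\ne0,\quad \mathcal R(B)\not\subset\mathcal R(A).\tag{1.1}$$

Its *least squares solution* is $X_{\rm LS}\equiv A^\dagger B$. A *TLS solution* is any $X$ attaining the minimum in

$$\min_{X,E,G}\|[G|E]\|_F\qquad\text{subject to}\qquad(A+E)X=B+G.\tag{1.2}$$

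Let $\sigma_j$ and $\sigma'_j$ be the $j$th largest singular values of $[B|A]$ and $A$. If $\sigma_n'>\sigma_{n+1}=\dots=\sigma_{n+d}$, then the TLS solution is unique and

$$X_{\rm LS}=\big(I-\sigma_{n+1}^2(A^TA)^{-1}\big)X_{\rm TLS}.\tag{1.3}$$

Hence $\|X_{\rm LS}\|_F\le\|X_{\rm TLS}\|_F$; see [6] and [14, Chapter 6]. Formula (1.3) is the reason why TLS is described as a *deregularizing* procedure [11]. For $d=1$ the equality of the trailing singular values is no restriction. For $d>1$ it is exceptional, and we ask in what sense a TLS solution is larger than the LS solution in general.

The question is suggested by the classification of Hnětynková, Plešinger, Sima, Strakoš, and Van Huffel [8], who divide the problems (1.1) into four sets $\mathscr F_1,\mathscr F_2,\mathscr F_3,\mathscr S$. TLS solutions exist exactly in $\mathscr F_1\cup\mathscr F_2$, and the classical TLS algorithm finds one only in $\mathscr F_1$. In $\mathscr F_2$ the smallest solutions in the 2-norm and in the Frobenius norm can differ [8, Section 4.2]. The choice of a measure of size therefore matters, and one may ask whether the TLS problem itself prefers one.

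Earlier comparisons with LS include estimates of the differences between the solutions and between the residuals [14, 15], and filter factor representations [5, 9]. The later work [7, 10, 16] concerns the solvability and decomposition of core problems. We are not aware of a counterexample to the norm inequality for $d>1$, or of a sharp substitute for it outside the case (1.3).

Section 2 collects the tools. Section 3 finds the best constant for all unitarily invariant norms when $n,d\ge2$. Section 4 shows that the volume is essentially the only continuous measure of size that needs no constant. Section 5 constructs the TLS solution of least volume and proves a sharp 2-norm bound whose extremal problems lie in $\mathscr F_2$. Section 6 compares the construction with the classical TLS algorithm, and Section 7 summarizes the results.

## 2. Preliminaries

We write $\|\cdot\|$ for the 2-norm, $|||\cdot|||$ for a unitarily invariant norm, and $\langle H,R\rangle=\operatorname{tr}(H^TR)$. The symbols $\preceq$ and $\prec$ refer to the semidefinite order. Appending zero rows if necessary, we take $m\ge n+d$. Put $M\equiv[B|A]^T[B|A]$.

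Split the matrix of right singular vectors of $[B|A]$ as $[V_+|V_0|V_-]$, according to whether the singular value is larger than, equal to, or smaller than $\sigma_{n+1}$. The blocks have $n-q$, $q+e$, and $d-e$ columns. Let $T_0$ and $T_-$ be the first $d$ rows of $V_0$ and $V_-$; in [8] they are called $W^{(q,e)}$ and $V_{12}^{(-e)}$. A problem is in $\mathscr S$ if $\operatorname{rank}[T_0|T_-]<d$. Otherwise it is in

- $\mathscr F_1$ if $\operatorname{rank}T_0=e$,
- $\mathscr F_2$ if $\operatorname{rank}T_0>e$ and $\operatorname{rank}T_-=d-e$,
- $\mathscr F_3$ if $\operatorname{rank}T_-<d-e$.

With $X\in\mathbb R^{n\times d}$ we associate

$$K\equiv(I_d+X^TX)^{1/2},\qquad L\equiv(I_n+XX^T)^{1/2},\qquad Z\equiv XK^{-1}=L^{-1}X,$$

$$Q_1\equiv\begin{bmatrix}I_d\\-X\end{bmatrix}K^{-1},\qquad Q_2\equiv\begin{bmatrix}X^T\\I_n\end{bmatrix}L^{-1},\qquad\mathcal G(X)\equiv\mathcal R(Q_1).$$

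The matrix $[Q_1|Q_2]$ is orthogonal, and $I-ZZ^T=L^{-2}$.

For fixed $X$ the smallest correction in (1.2) is $-[B|A]Q_1Q_1^T$. Its squared Frobenius norm is

$$f(X)\equiv\operatorname{tr}(Q_1^TMQ_1).$$

The subspaces $\mathcal G(X)$ are dense among all $d$-dimensional subspaces. Ky Fan's minimum principle and its equality case therefore give the following known characterization; cf. [8, Theorem 4.1]. A matrix $X$ is a TLS solution if and only if

$$\mathcal R(V_-)\subseteq\mathcal G(X)\subseteq\mathcal R([V_0|V_-]),\tag{2.1}$$

or, equivalently,

$$M=Q_1\Lambda_1Q_1^T+Q_2\Lambda_2Q_2^T,\qquad0\preceq\Lambda_1\preceq\sigma_{n+1}^2I_d,\quad\Lambda_2\succeq\sigma_{n+1}^2I_n.\tag{2.2}$$

An incompatible problem with a TLS solution has $\sigma_{n+1}>0$, so it can be scaled to have $\sigma_{n+1}=1$.

**LEMMA 2.1.** (i) *Let $X$ be a TLS solution, $\sigma_{n+1}=1$, $S\equiv A^TA$, and $D\equiv\Lambda_1$. Then*

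$$S\succeq I-Z(I-D)Z^T\succeq L^{-2},\tag{2.3}$$

$$X_{\rm LS}=(Z-S^{-1}ZD)K.\tag{2.4}$$

(ii) *Conversely, let $X$ be arbitrary, $D\succeq0$, $\|D\|=1$, and $S\succ I-Z(I-D)Z^T$. Then there are incompatible data $A,B$ with $A^TA=S$ and $\sigma_n>\sigma_{n+1}=1$, for which $X$ is the unique TLS solution and (2.4) holds.*

*Proof.* By (2.2), $M\succeq I-Q_1(I-D)Q_1^T$. The trailing $n\times n$ block of this inequality gives (2.3). The last $n$ rows of $MQ_1=Q_1D$ read $A^TBK^{-1}-SZ=-ZD$, which gives (2.4).

For (ii), define $M$ by (2.2) with $\Lambda_1=D$ and $\Lambda_2=L(S-ZDZ^T)L\succ I$. Its trailing block is $S$. Take $[B|A]=M^{1/2}$. □

In (ii) the condition $A^TB\ne0$ is equivalent to $X_{\rm LS}\neq0$; it will hold wherever (ii) is used. By (2.3), a problem in $\mathscr F_1\cup\mathscr F_2$ has $\sigma_n'>0$, and each of its TLS solutions satisfies

$$\rho\equiv(\sigma_{n+1}/\sigma'_n)^2\le1+\|X\|^2.\tag{2.5}$$

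The classical sufficient condition for the existence of a unique TLS solution is $\rho<1$.

## 3. Comparison in unitarily invariant norms

The norm inequality can fail even when $\rho<1$. Take, with a zero row appended,

$$[B|A]=\left[\begin{array}{rr|rr}2&-4&2&0\\4&20&0&4\\1&0&-1&-1\end{array}\right].$$

The third row is orthogonal to the first two, $\sigma_3^2=3<11-\sqrt{37}=(\sigma_2')^2$, and

$$X_{\rm TLS}=\begin{bmatrix}1&-2\\1&5\end{bmatrix},\qquad X_{\rm LS}=\frac17\begin{bmatrix}3&-18\\6&34\end{bmatrix}.$$

Here $\|X_{\rm TLS}\|_F^2=31<1525/49=\|X_{\rm LS}\|_F^2$, and the 2-norms are approximately $5.42$ and $5.52$. We will show that the worst case is described by

$$c(\rho)\equiv\begin{cases}2/\sqrt{4-\rho},&0<\rho\le2,\\ \sqrt\rho,&\rho\ge2.\end{cases}$$

### 3.1. A lemma on row-wise multiplication

The argument below is modeled on the factorization method for Hadamard multipliers. For $\rho=1$ it gives the known norm $2/\sqrt3$ of the $2\times2$ triangular truncation [1].

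For $\rho\le2$ let $\mathcal D_\rho\subset\mathbb R^2$ be the segment with endpoints $(1,0)$ and $(1-\rho,0)$. For $\rho>2$ let it be the triangle with vertices

$$(1,0),\qquad(-1,0),\qquad(-1,\beta),\qquad\text{where }\beta\equiv(\rho-2)/\sqrt{\rho-1}.$$

**LEMMA 3.1.** *Let $C\in\mathbb R^{d\times d}$, $\|C\|\le1$, and $(\alpha_i,\beta_i)\in\mathcal D_\rho$ for $i=1,\dots,n$. Let $\mathcal L$ be the linear map on $\mathbb R^{n\times2d}$ that multiplies the $i$th row from the right by*

$$\Psi_i\equiv\begin{bmatrix}\alpha_iI_d&0\\-\beta_iC&I_d\end{bmatrix}.$$

*Then $\sum_{j\le k}\sigma_j(\mathcal L(H))\le c(\rho)\sum_{j\le k}\sigma_j(H)$ for all $H$ and $k$.*

*Proof.* Fix $a=(a_1,a_2)\in\mathbb R^d\times\mathbb R^d$. We first find vectors $g_j$ with $\sum_j\|g_j\|^2\le c(\rho)^2\|a\|^2$ such that all $\Psi_ia$ lie in the ellipsoid

$$\mathcal E\equiv\Big\{\sum\nolimits_j\xi_jg_j:\ \sum\nolimits_j\xi_j^2\le1\Big\}.$$

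Put $u=(a_1,0)$, $v=(0,a_2)$, and $w=(0,Ca_1)$. Then $\Psi_ia=\alpha_iu+v-\beta_iw$, and

$$u\perp v,\qquad u\perp w,\qquad\|w\|\le\|u\|.\tag{3.1}$$

By convexity it suffices to treat the vertices of $\mathcal D_\rho$.

For $\rho\le2$ take $g_1=u+v$ and $g_2=\sqrt{\rho/(4-\rho)}\,(v-u)$. Their squared norms sum to $4\|a\|^2/(4-\rho)$. Moreover,

$$(1-\rho)u+v=(1-\rho/2)\,g_1+\tfrac12\sqrt{\rho(4-\rho)}\,g_2,$$

and the squares of these two coefficients sum to one.

For $\rho>2$ take

$$g_1=u+v,\qquad g_2=v-u-\beta w,\qquad g_3=\sqrt{\rho-2}\,\big(v+w/\sqrt{\rho-1}\big).$$

Two vertices correspond to $g_1$ and $g_2$. The third corresponds to

$$v-u=\rho^{-1}\big((2-\rho)g_1+2g_2+2\sqrt{\rho-2}\,g_3\big),$$

where the squares of the coefficients again sum to one. In the sum of squared norms the terms with $v^Tw$ cancel, and (3.1) gives

$$\sum\nolimits_j\|g_j\|^2=2\|u\|^2+\rho\|v\|^2+(\rho-2)\|w\|^2\le\rho\|a\|^2.$$

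This completes the construction of $\mathcal E$.

If $h_i^T$ is the $i$th row of $H$, then $(h_i^T\Psi_ia)^2\le\sum_j(h_i^Tg_j)^2$ by the Cauchy–Schwarz inequality. Summing over $i$ gives

$$\|\mathcal L(H)a\|^2\le\sum\nolimits_j\|Hg_j\|^2\le c(\rho)^2\|H\|^2\|a\|^2.$$

The adjoint of $\mathcal L$ multiplies the rows by $\Psi_i^T$. For $\rho\le2$ it equals $\mathcal L$. For $\rho>2$ the vectors $\Psi^Ta$ at the three vertices are, up to sign,

$$v+u,\qquad u-v,\qquad u-v-\beta w',\qquad\text{where }w'=-(C^Ta_2,0).$$

The triple $(v,u,w')$ satisfies (3.1), and $\mathcal E$ is symmetric about the origin. So the same 2-norm bound holds for the adjoint. By duality, $\mathcal L$ also has norm at most $c(\rho)$ with respect to the nuclear norm $\|\cdot\|_*$. The assertion now follows from the identity [2, Section IV.2]

$$\sum\nolimits_{j\le k}\sigma_j(H)=\min\{\|H'\|_*+k\|H''\|:\ H=H'+H''\}.\qquad\square$$

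### 3.2. The best constant

**THEOREM 3.2.** *Consider a problem (1.1) in $\mathscr F_1\cup\mathscr F_2$, with $\rho$ given by (2.5). For every TLS solution $X$ and every unitarily invariant norm,*

$$|||X_{\rm LS}|||\le c(\rho)\,|||X|||.\tag{3.2}$$

*For any fixed $n,d\ge2$, $\rho>0$, and unitarily invariant norm, the constant cannot be decreased, even for problems with a unique TLS solution.*

*Proof.* Scale the data so that $\sigma_{n+1}=1$ and use Lemma 2.1(i). After an orthogonal change of basis in $\mathbb R^n$ we have $S^{-1}=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $0<\lambda_i\le\rho$. Put

$$Z_1\equiv ZD^{1/2},\qquad Z_2\equiv Z(I-D)^{1/2},\qquad H\equiv[Z_1|Z_2].$$

Then $HH^T=ZZ^T\preceq I$. Together with (2.3) this gives

$$Z_1Z_1^T\preceq I-Z_2Z_2^T\preceq S.\tag{3.3}$$

The first factor in (2.4) can be written as

$$\widetilde Z\equiv Z-S^{-1}ZD=\big[(I-S^{-1})Z_1\,\big|\,Z_2\big]\begin{bmatrix}D^{1/2}\\(I-D)^{1/2}\end{bmatrix},\tag{3.4}$$

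where the last matrix has orthonormal columns. We show that $[(I-S^{-1})Z_1|Z_2]=\mathcal L(H)$ for a map $\mathcal L$ as in Lemma 3.1.

For rows with $\lambda_i\le2$ take $(\alpha_i,\beta_i)=(1-\lambda_i,0)$. If there are no other rows, take $C=0$. Otherwise let $\widehat Z_1,\widehat Z_2$ consist of the rows with $\lambda_i>2$, and let $\widehat S$ be the corresponding principal submatrix of $S$. By (3.3),

$$(\widehat S^{-1}-I)^{1/2}\widehat Z_1\widehat Z_1^T(\widehat S^{-1}-I)^{1/2}\preceq I-\widehat S\preceq\widehat Z_2\widehat Z_2^T.$$

Douglas' lemma [3] states that $PP^T\preceq RR^T$ implies $P=RC$ for some $C$ with $\|C\|\le1$. Thus $(\widehat S^{-1}-I)^{1/2}\widehat Z_1=\widehat Z_2C$. For a row $[z_1^T|z_2^T]$ of $H$ with $\lambda_i>2$ we obtain

$$(1-\lambda_i)z_1^T=-z_1^T-\beta_iz_2^TC,\qquad\beta_i\equiv\frac{\lambda_i-2}{\sqrt{\lambda_i-1}}\in[0,\beta].$$

With $\alpha_i=-1$ this is the required form.

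Lemma 3.1 and (3.4) now give $\sum_{j\le k}\sigma_j(\widetilde Z)\le c(\rho)\sum_{j\le k}\sigma_j(Z)$ for all $k$. Horn's inequality for the singular values of a product, followed by summation by parts, yields for $k\le\min\{n,d\}$

$$\sum_{j\le k}\sigma_j(\widetilde ZK)\le\sum_{j\le k}\sigma_j(\widetilde Z)\sigma_j(K)\le c(\rho)\sum_{j\le k}\sigma_j(Z)\sigma_j(K)=c(\rho)\sum_{j\le k}\sigma_j(X).$$

The last equality holds because both $s/\sqrt{1+s^2}$ and $\sqrt{1+s^2}$ increase with $s\ge0$. Ky Fan's dominance theorem [2, Section IV.2] gives (3.2).

To prove sharpness, let first $n=d=2$. Choose unit vectors $u,v$ with $\gamma\equiv u^Tv>0$ and $\rho\gamma^2<1$. The matrix $P\equiv I-\rho\gamma uv^T$ has determinant $1-\rho\gamma^2$ and squared Frobenius norm $2-2\rho\gamma^2+\rho^2\gamma^2$. Hence

$$\|P\|=\tfrac12\Big(\rho\gamma+\sqrt{4-\rho(4-\rho)\gamma^2}\Big).\tag{3.5}$$

Rotate $u$ and $v$ together so that $\|P\Delta\|=\|P\|$, where $\Delta\equiv\operatorname{diag}(1,0)$. Set

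$$X=\operatorname{diag}(t^2,t),\qquad D=vv^T,\qquad S^{-1}=\rho uu^T+\varepsilon(I-uu^T).$$

For small $\varepsilon>0$ we have $\|S^{-1}\|=\rho$ and $v^TS^{-1}v<1$, so that $S\succ D$. As $t\to\infty$, we have $Z\to I$ and $I-Z(I-D)Z^T\to D$. Lemma 2.1(ii) therefore applies for large $t$, and it gives a problem with the prescribed $\rho$. By (2.4),

$$t^{-2}X\to\Delta,\qquad t^{-2}X_{\rm LS}\to(I-S^{-1}D)\Delta.$$

On rank-one matrices every unitarily invariant norm is a fixed multiple of the 2-norm. Letting $t\to\infty$ and then $\varepsilon\to0$, we get $|||X_{\rm LS}|||/|||X|||\to\|P\|$.

For $\rho<2$, the choice $\gamma^2=1/(4-\rho)$ in (3.5) gives $2/\sqrt{4-\rho}$. For $\rho\ge2$, the limit $\gamma^2\uparrow1/\rho$ gives $\sqrt\rho$. For larger $n$ or $d$, extend $X$ and $D$ by zeros and $S^{-1}$ by $\varepsilon I$. □

Since $c$ is increasing, Theorem 3.2 and (2.5) give the following corollary.

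**COROLLARY 3.3.** *Every TLS solution $X$ of (1.1) satisfies*

$$|||X_{\rm LS}|||\le\max\{2,\,1+\|X\|^2\}^{1/2}\,|||X|||.$$

*Under the classical condition $\sigma'_n>\sigma_{n+1}$ the factor can be replaced by $2/\sqrt3$, which is best possible for $n,d\ge2$.*

## 4. Comparison in volume

**DEFINITION 4.1 (Volume).** *For $X\in\mathbb R^{n\times d}$ put $\operatorname{vol}(X)\equiv\det(I_d+X^TX)^{1/2}$.*

This is the volume of the parallelepiped spanned by the columns of $[I_d|-X^T]^T$. For $d=1$ it equals $(1+\|x\|^2)^{1/2}$.

### 4.1. The volume inequality

The next result is elementary. It combines the classical extremal properties of LS and TLS.

**THEOREM 4.2.** *Every TLS solution $X$ of (1.1) satisfies $\operatorname{vol}(X_{\rm LS})\le\operatorname{vol}(X)$.*

*Proof.* Let $\alpha>0$ and $Y_\alpha\equiv(A^TA+\alpha I)^{-1}A^TB$. Define

$$R(Y)\equiv[I_d|-Y^T]\,(M+\alpha I)\,[I_d|-Y^T]^T.$$

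Completing the square gives

$$R(X)=R(Y_\alpha)+(X-Y_\alpha)^T(A^TA+\alpha I)(X-Y_\alpha)\succeq R(Y_\alpha).$$

Put $\pi\equiv\prod_{j>n}(\sigma_j^2+\alpha)>0$. By the Cauchy interlacing theorem, $\det R(Y)\ge\pi\operatorname{vol}(Y)^2$ for every $Y$. By (2.2), equality holds for $Y=X$. Therefore

$$\pi\operatorname{vol}(Y_\alpha)^2\le\det R(Y_\alpha)\le\det R(X)=\pi\operatorname{vol}(X)^2.$$

Divide by $\pi$ and let $\alpha\to0$. □

### 4.2. Uniqueness of the volume

No other continuous measure of size has this property, even on problems with arbitrarily small $\rho$. No invariance, convexity, or differentiability is assumed.

**THEOREM 4.3.** *Let $nd\ge2$, $0<\rho_0\le1$, and let $\Phi:\mathbb R^{n\times d}\to\mathbb R$ be continuous. The following are equivalent:*

(i) *$\Phi(X_{\rm LS})\le\Phi(X_{\rm TLS})$ for every problem (1.1) with $\rho<\rho_0$.*

(ii) *$\Phi(X)$ is a nondecreasing function of $\operatorname{vol}(X)$.*

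*Proof.* Theorem 4.2 shows that (ii) implies (i). Assume (i). Let $\Gamma(X)\equiv XK^{-2}$, which is the gradient of $\log\operatorname{vol}$ at $X$.

*Step 1: rank-one moves.* Let $X\ne0$ and $0<\tau<\rho_0$, and let $R=uy^T$ with unit vectors $u,y$. Put $v=K^{-1}y/\|K^{-1}y\|$ and $\tau'=\tau\|K^{-1}y\|^2\le\tau$. Apply Lemma 2.1(ii) with

$$D=vv^T,\qquad S^{-1}=\tau'\big(uu^T+\varepsilon(I-uu^T)\big),\qquad0<\varepsilon<1.$$

This is allowed because $S\succ I$. The resulting problem has $\rho=\tau'<\rho_0$. Also $X_{\rm LS}\ne0$, since $\|X-X_{\rm LS}\|\le\tau'\|X\|$. Letting $\varepsilon\to0$ in (2.4) and using (i), we get

$$\Phi\big(X-\tau\langle\Gamma(X),R\rangle R\big)\le\Phi(X).\tag{4.1}$$

Consequently, if $R$ has rank one and $\langle\Gamma(X_0),R\rangle<0$, then $\Phi(X+sR)\le\Phi(X)$ for all $(X,s)$ near $(X_0,0)$ with $s\ge0$.

*Step 2: the cone of such moves.* Fix $X_0\ne0$ and put $\Gamma=\Gamma(X_0)\ne0$. Let $\mathcal C$ be the convex cone generated by the rank-one matrices $R$ with $\langle\Gamma,R\rangle<0$. We claim that every $H$ with $\langle\Gamma,H\rangle<0$ is an interior point of $\mathcal C$.

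Choose $u',y'$ with $u'^T\Gamma y'<0$. If $u^T\Gamma y=0$, then for each $\varepsilon>0$ one of the two matrices

$$(u+\varepsilon u')(y+\varepsilon y')^T,\qquad(u-\varepsilon u')(y-\varepsilon y')^T$$

belongs to $\mathcal C$. So the closure of $\mathcal C$ contains all rank-one matrices orthogonal to $\Gamma$.

These matrices span the hyperplane $\Gamma^\perp$. Indeed, a matrix $N$ orthogonal to all of them satisfies $Ny\in\operatorname{span}(\Gamma y)$ for every $y$. It thus vanishes on the null space of $\Gamma$. On a complement of that null space, every nonzero vector is an eigenvector of $\Gamma^{-1}N$. Hence $N$ is a multiple of $\Gamma$.

The closure of $\mathcal C$ is therefore the half-space $\langle\Gamma,\cdot\rangle\le0$. A convex set in finite dimensions has the same interior as its closure, which proves the claim.

Now place $H$ inside a simplex with vertices in $\mathcal C$. Every $H'$ near $H$ is then a combination of a fixed finite family of rank-one generators, with bounded nonnegative coefficients. Applying Step 1 to these generators in succession gives

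$$\Phi(X+sH')\le\Phi(X)\qquad\text{for all }(X,H',s)\text{ near }(X_0,H,0),\ s\ge0.\tag{4.2}$$

*Step 3: curves.* Let $1<\operatorname{vol}(Y)<\operatorname{vol}(X)$. The volume has a positive radial derivative away from zero and is unbounded on rays. So the volume and the direction of a matrix give a diffeomorphism from $\mathbb R^{n\times d}\setminus\{0\}$ onto the product of $(1,\infty)$ and a sphere. The sphere is connected because $nd\ge2$. Hence there is a smooth curve from $X$ to $Y$ along which the volume has a negative derivative.

By (4.2), applied to short chords, $\Phi$ is locally nonincreasing along this curve. Thus $\Phi(Y)\le\Phi(X)$. By continuity the same holds whenever $\operatorname{vol}(Y)\le\operatorname{vol}(X)$, which is (ii). □

**COROLLARY 4.4.** *Let $n,d\ge2$ and $0<\rho_0\le1$. For every norm on $\mathbb R^{n\times d}$ there is a problem with $\rho<\rho_0$ whose TLS solution has strictly smaller norm than its LS solution.*

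*Proof.* The matrices $\operatorname{diag}(a,a,0,\dots)$ and $\operatorname{diag}(a\sqrt{2+a^2},0,0,\dots)$ have equal volumes. By homogeneity their norms cannot agree for all $a>0$. So no norm satisfies (ii) of Theorem 4.3. □

## 5. The TLS solution of least volume

Theorem 4.3 suggests using the volume to choose among nonunique TLS solutions. Selection by a determinant is familiar from maximum entropy matrix completion [4].

### 5.1. Construction

The following construction applies to any data. Let $\tau_1<\dots<\tau_\ell$ be the distinct eigenvalues of $M$. Let $P_i$ be the orthogonal projector onto the sum of the first $i$ eigenspaces, with $P_0=0$. Put

$$J\equiv[I_d|0]^T,\qquad\mathcal T_i\equiv\mathcal R(J^TP_i)\subseteq\mathbb R^d,\qquad r_i\equiv\dim\mathcal T_i.$$

Let the columns of $\Theta_i$ be a possibly empty orthonormal basis of $\mathcal T_i\cap\mathcal T_{i-1}^\perp$, and put $Y_i\equiv P_iJ\Theta_i$.

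The null space of $P_iJ$ is $\mathcal T_i^\perp$. Hence $Y_i$ has full column rank, $P_{i-1}J\Theta_i=0$, and $MY_i=\tau_iY_i$. Furthermore, $\Theta_j^TJ^TY_i$ vanishes for $j>i$ and equals $Y_i^TY_i$ for $j=i$. The first $d$ rows of $[Y_1|\cdots|Y_\ell]$ therefore form a nonsingular matrix, and we can define $X_\star$ by

$$\mathcal G(X_\star)=\mathcal R([Y_1|\cdots|Y_\ell]).\tag{5.1}$$

There is also a description without rank decisions. For $\alpha\ge0$ such that $M+\alpha I\succ0$, define $X_k$ by

$$\mathcal G(X_k)=\mathcal R\big((M+\alpha I)^{-k}J\big),\qquad k=1,2,\dots.\tag{5.2}$$

This is possible because the leading block of a positive definite matrix is nonsingular. Since $(\tau_i+\alpha)^k(M+\alpha I)^{-k}J\Theta_i\to Y_i$, we have

$$X_1=(A^TA+\alpha I)^{-1}A^TB,\qquad\lim_{k\to\infty}X_k=X_\star.\tag{5.3}$$

Inverse iteration is a standard TLS method [14, Chapter 5], and the limiting behavior of subspace iteration is classical [12]. The point here is which TLS solution the starting block $J$ selects.

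**THEOREM 5.1.** *For a problem in $\mathscr F_1\cup\mathscr F_2$, the matrix $X_\star$ is the unique TLS solution of least volume. If the columns of $\Theta\in\mathbb R^{d\times e}$ are an orthonormal basis of the null space of $T_-^T$, then*

$$\begin{bmatrix}I_d\\-X_\star\end{bmatrix}=\big[V_0T_0^T\Theta\,\big|\,V_-\big]\,\big[T_0T_0^T\Theta\,\big|\,T_-\big]^{-1}.\tag{5.4}$$

*In $\mathscr F_1$ it equals the classical minimum norm solution $X^{(q)}$ of [8].*

*Proof.* Here $\operatorname{rank}T_-=d-e$ and $\operatorname{rank}[T_0|T_-]=d$. By counting dimensions, the blocks $Y_i$ with $\tau_i<\sigma_{n+1}^2$ span $\mathcal R(V_-)$. The block with $\tau_i=\sigma_{n+1}^2$ can be taken as $V_0T_0^T\Theta$, and the remaining blocks are empty. This proves (5.4), and $X_\star$ is a TLS solution by (2.1).

For any TLS solution $X$, (2.1) gives an orthonormal basis $[V_0\Omega|V_-]$ of $\mathcal G(X)$, with $\Omega^T\Omega=I_e$. Comparing its first $d$ rows with those of $Q_1$ yields

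$$\operatorname{vol}(X)^{-1}=\big|\det[T_0\Omega|T_-]\big|=\det(T_-^TT_-)^{1/2}\,\big|\det(\Theta^TT_0\Omega)\big|.$$

The last factor is a positive constant times the product of the cosines of the principal angles between $\mathcal R(\Omega)$ and $\mathcal R(T_0^T\Theta)$. It is maximal exactly when these subspaces coincide, that is, when $X=X_\star$.

Finally, $\mathcal G(X^{(q)})=\mathcal R(V_0T_0^T+V_-T_-^T)$ by [8, (3.17)]. In $\mathscr F_1$ we have $\mathcal R(T_0^T\Theta)=\mathcal R(T_0^T)$. So $\mathcal G(X^{(q)})\subseteq\mathcal G(X_\star)$, and the two matrices are equal. □

For the problem [8, (4.8)], which belongs to $\mathscr F_2$, formula (5.4) gives

$$X_\star=\frac{\sqrt3}{21}\begin{bmatrix}-6&15\\-1&6\end{bmatrix}.$$

### 5.2. A sharp bound in the 2-norm—the set $\mathscr F_2$ is extremal

We now bound $X_{\rm LS}$ and $X_\star$ in terms of a TLS solution alone. Define the strictly increasing function $\varphi\ge0$ on $[0,\infty)$ by

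$$\sqrt{1+\varphi(t)^2}=h(t)\sqrt{1+t^2},\qquad h(t)\equiv\tfrac14\big(\sqrt{1+t^2}+\sqrt{9+t^2}\big).\tag{5.5}$$

Then $\varphi(t)\sim2t/\sqrt3$ as $t\to0$, and $\varphi(t)\sim t^2/2$ as $t\to\infty$.

**THEOREM 5.2.** *Every TLS solution $X$ of (1.1) satisfies*

$$\|X_{\rm LS}\|\le\varphi(\|X\|),\qquad\|X_\star\|\le\varphi(\|X\|).\tag{5.6}$$

*Let $n,d\ge2$ and $t>0$. There is a problem in $\mathscr F_2$ for which the least 2-norm of a TLS solution is $t$ and $\|X_\star\|=\varphi(t)$. The supremum of $\|X_{\rm LS}\|$ over the problems with a unique TLS solution of 2-norm $t$ is also $\varphi(t)$.*

*Proof.* Put $t=\|X\|$. By (5.3) it suffices to bound $X_k$ for all $k$ and $\alpha>0$. By (2.2),

$$(\sigma_{n+1}^2+\alpha)^k(M+\alpha I)^{-k}=Q_1D_1^{-1}Q_1^T+Q_2D_2Q_2^T,\qquad0\prec D_1\preceq I,\quad0\prec D_2\preceq I.$$

Since $Q_1+Q_2X=JK$, every $w\in\mathcal G(X_k)$ has the form $w=Q_1x+Q_2y$ with $y=D_2XD_1x$. With $g\equiv X^Ty$ we have $J^Tw=K^{-1}(x+g)$. From $D_2^2\preceq D_2$ and $\|D_1-\frac12I\|\le\frac12$ we get

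$$\|y\|^2\le g^TD_1x\le\tfrac12\big(g^Tx+\|g\|\|x\|\big).$$

Put $\eta\equiv\big|\|x\|-\|g\|\big|$. It follows that

$$\|x+g\|^2=\eta^2+2\big(g^Tx+\|g\|\|x\|\big)\ge\eta^2+4\|y\|^2.$$

Also $\|x\|\le\eta+t\|y\|$, and $h(t)$ is the 2-norm of $\left[\begin{smallmatrix}1&t/2\\0&1/2\end{smallmatrix}\right]$. Therefore

$$\|w\|^2\le(\eta+t\|y\|)^2+\|y\|^2\le h(t)^2\big(\eta^2+4\|y\|^2\big)\le h(t)^2(1+t^2)\|J^Tw\|^2.$$

The maximum of $\|w\|^2/\|J^Tw\|^2$ over nonzero $w\in\mathcal G(X_k)$ is $1+\|X_k\|^2$. This proves (5.6).

For sharpness, write $t^2=\delta(3+\delta)/(1-\delta)$ with $0<\delta<1$. Then

$$1+t^2=\frac{(1+\delta)^2}{1-\delta},\qquad9+t^2=\frac{(3-\delta)^2}{1-\delta},\qquad\varphi(t)=\frac{2\sqrt\delta}{1-\delta}.$$

Put $a=\sqrt\delta$ and $b=(t^2-\delta)^{1/2}$, so that $b^2=2\delta(1+\delta)/(1-\delta)$.

For $n=d=2$, let $M$ have the eigenvalue $1$ on $(1,0,-a,-b)^T$, the eigenvalue $3$ on the orthogonal vector $(a,b,1,0)^T$, and the eigenvalue $2$ on their orthogonal complement. By (2.1) the TLS solutions are

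$$X(z)=\begin{bmatrix}a&b\\b&z\end{bmatrix},\qquad z\in\mathbb R,$$

and $\|X(-a)\|=t$. The squared volume $1+a^2+2b^2+z^2+(az-b^2)^2$ is minimal at

$$z_\star=\frac{ab^2}{1+a^2}=\frac{2a\delta}{1-\delta}.$$

Since $(\varphi(t)-a)(\varphi(t)-z_\star)=b^2$, the number $\varphi(t)$ is an eigenvalue of $X_\star=X(z_\star)$. By (5.6), $\|X_\star\|=\varphi(t)$ and no TLS solution has 2-norm below $t$.

Here $A^TB\ne0$, because otherwise all $X_k$ would vanish. The problem is not in $\mathscr F_1$, since there $X_\star=X^{(q)}$ has minimal 2-norm, whereas $\varphi(t)>t$. It is thus in $\mathscr F_2$.

The problem with $M$ replaced by $M^k$ has the same TLS solutions. Its LS solution is $X_k$ with $\alpha=0$, which tends to $X_\star$. Adding $\varepsilon Q_2Q_2^T$ to $M^k$, with $Q_2$ formed from $X(-a)$, makes $X(-a)$ the unique TLS solution. For small $\varepsilon>0$ this changes the LS solution arbitrarily little, which proves the last assertion.

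For larger dimensions, extend $M$ diagonally by $1$ for each additional column of $B$ and by $3$ for each additional column of $A$. The solutions are then extended by zeros. □

## 6. Relationship to the classical TLS algorithm

Let $p$ be the first index with $r_p=d$. The output $X^{(\kappa)}$ of the classical TLS algorithm ([13], [8, Algorithm 1]) is characterized by

$$\mathcal G(X^{(\kappa)})=\mathcal R(P_pJ).$$

It applies one spectral projector to all columns of $J$, whereas (5.1) uses a separate projector for each block $J\Theta_i$. For $d=1$ the two constructions coincide.

**THEOREM 6.1.** *For every problem (1.1), including those in $\mathscr F_3\cup\mathscr S$, the following hold.*

(i) *$f(X_\star)\le f(X^{(\kappa)})$, with equality only if $X_\star=X^{(\kappa)}$.*

(ii) *$\operatorname{vol}(X_{\rm LS})\le\operatorname{vol}(X_\star)$.*

(iii) *If $A=\operatorname{diag}(A',A'')$ and $B=\operatorname{diag}(B',B'')$ with conforming row partitions, then $X_\star=\operatorname{diag}(X'_\star,X''_\star)$.*

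*Proof.* (i) If $\Pi$ is the orthogonal projector onto $\mathcal G(X)$, then

$$f(X)=\tau_\ell d-\sum_{i<\ell}(\tau_{i+1}-\tau_i)\operatorname{tr}(\Pi P_i\Pi).$$

For $X=X_\star$ the $i$th trace equals $r_i$. For $X=X^{(\kappa)}$ it equals $d=r_i$ when $i\ge p$. When $i<p$, the matrix $\Pi P_i\Pi$ has its eigenvalues in $[0,1]$, and its rank is $\operatorname{rank}(P_iJ)=r_i$. Its trace is thus at most $r_i$, which proves the inequality.

In the case of equality, $\mathcal G(X^{(\kappa)})\cap\mathcal R(P_i)$ has dimension $r_i$ for every $i\le p$. It then equals $P_i\mathcal G(X^{(\kappa)})=\mathcal R(P_iJ)$, which contains $\mathcal R(Y_i)$. The blocks $Y_i$ with $i>p$ are empty, so $X_\star=X^{(\kappa)}$.

(ii) Let $\alpha>0$ and $\psi(s)\equiv\det(J^T(M+\alpha I)^{-s}J)$. By (5.2),

$$\operatorname{vol}(X_k)^2=\psi(2k)/\psi(k)^2.$$

The Cauchy–Binet formula expresses $\psi$ as a nonnegative combination of exponential functions of $s$, so $\log\psi$ is convex. Hence $\log\psi(2s)-2\log\psi(s)$ is nondecreasing for $s\ge0$. By (5.3), $\operatorname{vol}(X_1)\le\operatorname{vol}(X_\star)$. Now let $\alpha\to0$.

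(iii) Each $X_k$ in (5.2) is the direct sum of the iterates of the two subproblems. Pass to the limit. □

Property (iii) applies in particular to the composed core problems of [7, 10]. If both components have TLS solutions, then $X_\star$ solves each of them in the TLS sense, even when the composed problem has no TLS solution.

## 7. Conclusions

For $n,d\ge2$ there is no norm in which a TLS solution is always at least as large as the LS solution. In every unitarily invariant norm the supremum of the ratio of the LS solution to the TLS solution, at a given $\rho$, is exactly $c(\rho)$. It stays below $2/\sqrt3$ under the classical condition $\sigma'_n>\sigma_{n+1}$. Without that condition, the 2-norm of the LS solution can grow like half the square of the 2-norm of the TLS solution.

The inequality known for one right-hand side does extend to the volume $\det(I+X^TX)^{1/2}$, and among continuous functions only to nondecreasing functions of the volume. Minimizing the volume selects one explicit TLS solution throughout $\mathscr F_1\cup\mathscr F_2$.

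All statements concern exact arithmetic. Like the classification itself, formula (5.4) depends on exact multiplicities and ranks. The behavior of (5.2) and (5.4) under rounding errors has not been analyzed here.
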